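# Sharp Rates for Proximal Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal diffusion models (ProxDM), introduced by Fang, Díaz, Buchanan and Sulam, sample with proximal maps of the log-density in place of scores. The known bounds for reaching KL divergence $\varepsilon$ in dimension $d$ are $\widetilde O(d/\sqrt\varepsilon)$ steps for the backward variant and $\widetilde O(d/\varepsilon)$ for the hybrid variant. They require exact proximal maps, Lipschitz scores and Hessians, and regularity conditions on the law of the sampler. We prove that, for targets with second moment $O(d)$ and Lipschitz scores, both variants need only $\widetilde O(\sqrt{d/\varepsilon})$ steps. No choice of step sizes improves this rate beyond logarithms. With a graded grid and $L$-Lipschitz scores, the count is $\widetilde O(\sqrt{d\min\{L,d\}/\varepsilon})$. The bound $\widetilde O(d/\sqrt\varepsilon)$ holds without any smoothness if the last proximal call is omitted. Finally, we bound the sampling error of learned maps by their excess proximal matching loss, at any fixed bandwidth.

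## 1 Introduction

A diffusion model turns noise into data by discretizing a reverse-time stochastic differential equation (SDE), and the cost of a sample is the number of steps taken. Most samplers use an explicit discretization, which calls the score. Fang et al. (2025) proposed ProxDM, an implicit discretization that calls a proximal map, and found that it performs well with few steps.

Their convergence theorem is linear in the dimension and gives the hybrid variant a slower rate than the backward one. It assumes a Lipschitz Hessian, together with boundary and domination conditions on the unknown law of the sampler. They conjecture that the latter conditions can be removed, and they leave the case of learned maps open. This raises the following question.

> **How many steps does ProxDM need, and under which assumptions?**

We determine the dependence on dimension and accuracy, up to logarithms, for the unmodified algorithm. The two variants have the same rate, and neither the Hessian assumption nor the regularity conditions are needed. We also treat nonconvex proximal subproblems and learned maps. Related work is discussed in Sections 3 and 4, once the notation is in place.

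## 2 Background

**Proximal diffusion models.** Throughout, the target $p_0$ on $\mathbb R^d$ has $M_2=\mathbb E\|X_0\|^2<\infty$. The Ornstein–Uhlenbeck marginal $p_t$ is the law of
$$X_t=e^{-t}X_0+\sqrt{v_t}\,Z,\qquad v_t=1-e^{-2t},\qquad Z\sim\mathcal N(0,I).$$
Fix a grid $0=t_0<\dots<t_N=T$ with steps $h_k=t_k-t_{k-1}$. ProxDM draws $\widehat X_N\sim\mathcal N(0,I)$ and, for $k=N,\dots,1$, sets
$$Y_k=a_k\widehat X_k+\sigma_kz_k,\qquad \widehat X_{k-1}=g_k(Y_k),\tag{1}$$
where the $z_k$ are independent standard Gaussians. With $h=h_k$, the coefficients are
$$(a_k,\sigma_k^2,\lambda_k)=\begin{cases}(1+h,\ 2h,\ 2h)&\text{(hybrid)},\\[2pt] \big(\frac1{1-h},\ \frac{2h}{(1-h)^2},\ \frac{2h}{1-h}\big)&\text{(backward, }h<1).\end{cases}$$
The *exact* algorithm takes $g_k=P_k$, where $P_k(y)$ is a measurably chosen global minimizer of $-\lambda_k\ln p_{t_{k-1}}(x)+\frac12\|x-y\|^2$. This is Algorithm 1 of Fang et al. (2025), with the constant noise schedule used in their theorem.

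We write $q_T$ for the law of $\widehat X_0$. We write $\widetilde q_T$ for the law of $Y_1$, which is the output when the last call is omitted.

**Proximal matching.** In practice $g_k$ is trained on the loss
$$\mathrm{PM}_k(g)=\mathbb E\Big[1-\exp\Big(-\frac{\|g(Y)-X\|^2}{\lambda_kd\zeta^2}\Big)\Big],\qquad X\sim p_{t_{k-1}},\quad Y\mid X\sim\mathcal N(X,\lambda_kI).\tag{2}$$
The proximal map is recovered in the limit of vanishing bandwidth $\zeta$ (Fang et al., 2024; see also Xu et al., 2026). The *excess loss* is $\mathcal X_k=\mathrm{PM}_k(g_k)-\inf_g\mathrm{PM}_k(g)$, with the infimum over measurable maps.

**The existing guarantee.** Suppose that $\ln p_t$ has an $L$-Lipschitz gradient and an $H$-Lipschitz Hessian, and that $\mathbb E\|\nabla\ln p_t\|^2\le C_p$. On a uniform grid, and under their regularity conditions, Fang et al. (2025) bound the discretization part of $\mathrm{KL}(p_0\|q_T)$ by a constant times
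$$h^2T\big[(d+M_2+C_p)L^2+d^2H^2\big]+h^4Td^3L^2H^2.$$
The hybrid variant incurs a further term $hTdL^2$.

## 3 Proximal steps as transport maps

### 3.1 From the reverse SDE to the probability flow

The transitions of $\widehat X_k$ are not Gaussian. Fang et al. interpolate them by an SDE whose coefficients contain third derivatives of $\ln p_t$. We follow the inputs $Y_k$ instead, whose transitions are Gaussian for any maps $g_k$.

Ideally, $Y_k$ has law close to $p_{t_{k-1}}*\mathcal N(0,2\lambda_kI)$. The probability flow of the heat equation transports this law to $p_{t_{k-1}}$, and $P_k$ is one implicit Euler step of that flow. The local error is therefore governed by the acceleration of the flow. An exact identity (Lemma 3) expresses its mean square through moments of the Hessian and their time derivative.

The last proximal call is followed by no noise, so it needs a separate argument. There we compare with the true posterior and show that the first-order terms cancel against a log-determinant.

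**Remarks.** Comparing a sampler with a chain that alternates exact flow and fresh noise is an idea from Li and Jiao (2024), Jain and Zhang (2025) and Jiao et al. (2025), who treat explicit samplers. Trading moments of derivatives of the score for time derivatives appears in Benton et al. (2024), Conforti et al. (2023) and Jain and Zhang (2025). Lemma 3 is a Bochner-type computation (Bakry et al., 2014). The factor of two between the noise variance and $\lambda_k$ is the one familiar from half-denoising (Beyler and Bach, 2025).

### 3.2 Proximal matching at a fixed bandwidth

For $\zeta>0$, the minimizer $g_k^*$ of (2) generally differs from $P_k$. Lemma 7 shows that $x=g_k^*(y)$ solves
$$x=y+\lambda_k\nabla\ln\big(p_{t_{k-1}}*\mathcal N(0,\theta\lambda_kI)\big)\big(\theta y+(1-\theta)x\big),\qquad\theta=\frac{d\zeta^2}{2+d\zeta^2}.\tag{3}$$
This equation gives the proximal map at $\theta=0$ and the posterior mean at $\theta=1$. Every value of $\theta$ gives a consistent step of the same flow, so convergence does not require $\zeta\to0$.

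## 4 Convergence theory

The formal versions of the following statements are Theorems 2–5 in Appendix B.

**Theorem 1 (Informal).** *Let $T\ge1/4$. The following hold for both variants.*

* **(Uniform grid)** *If every $\nabla\ln p_t$ is $L$-Lipschitz, $L\ge1$ and $h\le\frac1{8L+4}$, the exact algorithm satisfies*
$$\mathrm{KL}(p_0\|q_T)\lesssim(d+M_2)e^{-2T}+h^2(dL^2+M_2+dT).$$
* **(Graded grid)** *With a small first step followed by steps $\eta\min\{t,1\}$, the discretization error is $\widetilde O(\eta^2(d\Lambda+M_2))$ for $\eta\le\frac1{12\Lambda}$. The curvature parameter $\Lambda$ is at most $L$, and is $\widetilde O(d)$ for every target.*
* **(Learned maps)** *In the setting of the first item, arbitrary maps $g_k$ satisfy*
$$\mathrm{TV}(p_0,\widetilde q_T)^2\lesssim(d+M_2)e^{-2T}+h^2\big(dL^2(T+\ln L)+M_2\big)+e^{2/\zeta^2}(1+d\zeta^2)\sum_{k\ge2}\mathcal X_k.$$
* **(Lower bound)** *On every grid, the exact algorithm has $\mathrm{KL}(p_0\|q_T)\gtrsim d/N^2$ for $p_0=\mathcal N(0,I)$. The term $h^2(dL^2+M_2)$ in the first item cannot be improved.*

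The first item has the same algorithm, divergence and step restriction as the theorem of Fang et al., and it confirms their conjecture. In the third item, the factor $d\zeta^2$ undoes the normalization in (2). The last call cannot be kept there: rounding $g_1^*$ to a fine lattice gives arbitrarily small excess loss but a singular output law.

**Corollary 1.** *Let $M_2\lesssim d$ and $0<\varepsilon\le1$. Either exact variant reaches $\mathrm{KL}(p_0\|q_T)\le\varepsilon$ with the following numbers of steps.*

* **(Uniform grid)** *If all scores are $L$-Lipschitz, then $N\lesssim T\sqrt{d(L^2+T)/\varepsilon}$, where $T\asymp\ln(2d/\varepsilon)$.*
* **(Graded grid)** *If $\nabla\ln p_0$ is $L_0$-Lipschitz, $L_0\ge1$, and $\ell_0=\ln(2dL_0/\varepsilon)$, then $N\lesssim\ell_0^{3/2}\sqrt{d\Lambda/\varepsilon}$, with $\Lambda$ as follows.*

| Further assumption | $\Lambda$ |
|---|---|
| None | $d+\ell_0$ |
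| All scores are $L$-Lipschitz, $L\ge 1$ | $L$ |
| $p_0$ is a mixture of $n$ Gaussians with a common isotropic covariance | $\ln n+\ell_0$ |
| $p_0$ is log-concave | $1$ |

We know of no earlier improvement of the guarantee for ProxDM. The closest results concern explicit samplers with early stopping. Jain and Zhang (2025) obtain $\widetilde O(d/\sqrt\varepsilon)$ steps without smoothness. Jiao et al. (2025) obtain $\widetilde O(\sqrt{d\min\{L^2,d\}/\varepsilon})$ for the DDPM sampler, with a Gaussian lower bound for a family of schedules. Their high-probability Hessian condition is weaker than our curvature condition, and both follow from Lipschitz scores. In that common setting, Corollary 1 replaces their $L^2$ by $L$.

Samplers with rejection steps achieve smaller query counts. These are polylogarithmic in $1/\varepsilon$ (Chen et al., 2026a) and, with adaptive steps, of order $\sqrt d$ up to logarithms without smoothness (Chen et al., 2026b; Wang and Zhang, 2026). We do not improve on those counts. Our lower bound shows that ProxDM cannot match their dependence on $\varepsilon$.

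## 5 Conclusions and limitations

For Lipschitz scores with bounded $L$, both variants of ProxDM have step complexity $\widetilde\Theta(\sqrt{d/\varepsilon})$, and the training loss controls the error of learned maps. We have not shown that the factor $\sqrt\Lambda$ is necessary on graded grids. The guarantee in terms of the training loss is in total variation and assumes Lipschitz scores. Finally, our upper bounds concern small steps, so they do not explain the behavior observed with five or ten steps.

## References

* D. Bakry, I. Gentil, M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
* J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR.
* E. Beyler, F. Bach (2025). Optimal denoising in score-based generative models: the role of data regularity. arXiv:2503.12966.
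* H. Brascamp, E. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
* F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin (2026a). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
* F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang (2026b). Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
* H. Chen, H. Lee, J. Lu (2023). Improved analysis of score-based generative modeling. ICML.
* G. Conforti, A. Durmus, M. Gentiloni Silveri (2023). KL convergence guarantees for score diffusion models under minimal data assumptions. arXiv:2308.12240.
* Z. Fang, S. Buchanan, J. Sulam (2024). What's in a prior? Learned proximal networks for inverse problems. ICLR.
* Z. Fang, M. Díaz, S. Buchanan, J. Sulam (2025). Beyond scores: proximal diffusion models. arXiv:2507.08956.
* N. Jain, T. Zhang (2025). A sharp KL-convergence analysis for diffusion models under minimal assumptions. arXiv:2508.16306.
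* Y. Jiao, Y. Zhou, G. Li (2025). Optimal convergence analysis of DDPM for general distributions. arXiv:2510.27562.
* G. Li, Y. Jiao (2024). Improved convergence rate for diffusion probabilistic models. Preprint.
* A. Stam (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2.
* S. Wang, X. Zhang (2026). Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
* G. Xu, J. Li, J. Tang (2026). Domain adaptation of mismatched proximal denoiser for plug-and-play image reconstruction. arXiv:2607.14894.

## A Notation

**Glossary.** The symbol $\lesssim$ hides absolute constants, $\mathrm{Ent}$ is differential entropy, and matrix norms are Frobenius norms. Expectations of functions indexed by $t$ are taken under $p_t$.

* $s_t=\nabla\ln p_t$, $\ B_t=\nabla^2\ln p_t$, $\ A_t=\Delta s_t+B_ts_t$.
* $J(t)=\mathbb E\|s_t\|^2$, $\ K(t)=\mathbb E\|B_t\|^2$, $\ \mathcal A(t)=\mathbb E\|A_t\|^2$.
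* $\omega(t)=\min\{t,1\}$, so that $\omega(t)/2\le v_t\le2\omega(t)$.
* $G_t=-\ln p_t-\frac d2\ln(2\pi v_t)\ge0$.
* The one-sided curvature is
$$\kappa_t(x)=\sup_{w\ne0}\frac{2\,[\ln p_t(x+w)-\ln p_t(x)-\langle s_t(x),w\rangle]}{\|w\|^2}.$$
It satisfies $B_t(x)\preceq\kappa_t(x)I$.

**Coefficients.** For $h\le1/12$, both variants satisfy
$$1\le a\le\tfrac{12}{11},\qquad2h\le\lambda\le\sigma^2\le3h,\qquad\sigma^2-\lambda\le\tfrac h5,\qquad|a-e^h|+|\sigma^2-2h|\lesssim h^2.\tag{4}$$
If $h\le1/(8L+4)$, then $\lambda L\le1/4$.

**Calculus.** For $t>0$, differentiating the Gaussian kernel gives
$$s_t(x)=-\frac{\mathbb E[Z\mid X_t=x]}{\sqrt{v_t}},\qquad B_t=\frac{\Sigma_t-I}{v_t},\qquad\Sigma_t(x)=\mathrm{Cov}(Z\mid X_t=x).\tag{5}$$
Every higher derivative of $\ln p_t$ is likewise a polynomial in conditional moments of $Z$. It therefore has moments of all orders, locally uniformly in $t>0$.

This justifies the differentiations and integrations by parts below. Time derivatives pass under the integral by Fubini's theorem. An integrable vector field with integrable divergence has total divergence zero, by a cutoff argument. In particular,
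$$J(t)=-\mathbb E\operatorname{tr}B_t,\qquad\frac{d^2}{d+e^{-2t}M_2}\le J(t)\le\frac d{v_t},\tag{6}$$
where the lower bound is Cauchy–Schwarz applied to $\mathbb E\langle X_t,s_t(X_t)\rangle=-d$.

Since $\mathbb E[e^{\|Z\|^2/2}\mid X_t=x]=e^{G_t(x)}$, two applications of Jensen's inequality give
$$v_t\|s_t(x)\|^2\le2G_t(x)\le\mathbb E\|x-e^{-t}X_0\|^2/v_t.\tag{7}$$

**Probability flow.** For $v_t+2u>0$, let $\rho_{t,u}$ be the law of $e^{-t}X_0+\sqrt{v_t+2u}\,Z$. It solves $\partial_u\rho_{t,u}=\Delta\rho_{t,u}$, and
$$\rho_{t,u}=\mathrm{Law}\big(\sqrt{1+2u}\,X_{t'}\big),\qquad t'=t+\tfrac12\ln(1+2u).\tag{8}$$
The field $-\nabla\ln\rho_{t,u}$ is smooth and, by (7), has linear growth. The heat equation is its continuity equation. Hence the flow $\dot x_u=-\nabla\ln\rho_{t,u}(x_u)$ exists in both directions and transports the laws $\rho_{t,u}$ to one another.

## B Formal statements of the convergence guarantees

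All upper bounds come from one comparison. Suppose that $h_k\le1/12$ for every $k$ and that $T\ge1/4$. Put $\nu_k=p_{t_{k-1}}*\mathcal N(0,b_kI)$, with one of two choices of $b_k$.

* **(E)** For exact maps: $b_k=e^{2h_k}-1+\sigma_k^2$.
* **(T)** For trained maps on a uniform grid: $b_1=\sigma^2+h^2$, and $b_k=\lambda$ for $k\ge2$. Then $\nu_k$ is the law of $Y$ in (2) for $k\ge2$.

For $k\ge2$, define $u_k^\pm$ by
$$u_k^+=b_k/2,\qquad1+2u_k^-=e^{-2h_{k-1}}(1+b_{k-1}-\sigma_{k-1}^2).$$
Under (E), $u_k^-=0$. Under (T), $1+2u_k^-$ exceeds $e^{-2h}$ for $k=2$ and exceeds $e^{-4h}$ for $k\ge3$. By (4), in both cases
$$v_{t_{k-1}}+2u_k^->0,\qquad-\tfrac14\le u_k^-\le0<u_k^+\le\tfrac12,\qquad|u_k^+-u_k^--\lambda_k|\lesssim h_k^2.\tag{9}$$

Let $I_k\subset(0,\infty)$ be the interval of times $t'$ in (8) for $t=t_{k-1}$ and $u\in[u_k^-,u_k^+]$. It lies in $[t_{k-1},t_{k-1}+3h_k]$ under (E), and in $[t_{k-1}-2h,t_{k-1}+2h]$ under (T).

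Let $\Phi_k$ be the flow map of $\rho_{t_{k-1},u}$ from $u_k^+$ to $u_k^-$. The *reference chain* is
$$\bar Y_N\sim\nu_N,\qquad\bar Y_{k-1}=e^{h_{k-1}}\Phi_k(\bar Y_k)+\sigma_{k-1}z_{k-1}.$$
If $\bar Y_k\sim\nu_k$, then $\bar Y_{k-1}$ is distributed as $e^{-t_{k-2}}X_0$ plus independent Gaussian noise of variance
$$e^{2h_{k-1}}(v_{t_{k-1}}+2u_k^-)+\sigma_{k-1}^2=v_{t_{k-2}}+b_{k-1}.$$
Thus $\bar Y_k\sim\nu_k$ for every $k$. Let $\mathsf R$ and $\mathsf Q$ be the laws of $(\bar Y_N,\dots,\bar Y_1)$ and $(Y_N,\dots,Y_1)$.

**Proposition 1.** *For measurable maps $g_k$, put $D_k=\mathbb E_{\nu_k}\|g_k-\Phi_k\|^2$ and*
$$\mathcal E=(d+M_2)e^{-2T}+dh_N^2+\sum_{k=1}^{N-1}h_k^3(d+e^{-2t_k}M_2)+\sum_{k=2}^N\frac{D_k}{h_{k-1}}.$$

*(a) Under (E) or (T), $\mathrm{KL}(\mathsf R\|\mathsf Q)\lesssim\mathcal E$.*

*(b) Under (E), suppose that $s_0$ is $L_0$-Lipschitz with $L_0\ge1$, that $h_1\le1/(8L_0+4)$, and that $g_1=P_1$. Then $\mathrm{KL}(p_0\|q_T)\lesssim\mathcal E+h_1^2dL_0^2$.*

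The proof is in Appendix B.5. The next three lemmas control $D_k$. All lemmas are proved in Appendix C.

**Lemma 1 (Residual).** *Let $k\ge2$ and $y\sim\nu_k$, and let $x_u$ be the trajectory from $x_{u_k^-}=\Phi_k(y)$ to $x_{u_k^+}=y$. For fixed $u_*\in[0,u_k^+]$, put $r=y-\Phi_k(y)+\lambda_k\nabla\ln\rho_{t_{k-1},u_*}(x_{u_*})$. Then*
$$\mathbb E\|r\|^2\lesssim R_k:=h_k^4J(t_{k-1})+h_k^3\int_{I_k}\mathcal A,\qquad\mathbb E\Big(\int_{u_k^-}^{u_k^+}\|\dot x_u\|\,du\Big)^2\lesssim h_k\int_{I_k}J.$$

**Lemma 2 (Stability).** *Let $t>0$, and let $P(y)$ minimize $-\lambda\ln p_t+\frac12\|\cdot-y\|^2$. For any $x$, put $r=y-x+\lambda s_t(x)$.*

*(a) If $\lambda\kappa_t(x)\le1/2$, then $\|P(y)-x\|\le4\|r\|$.*

*(b) If $\lambda\le v_t$, then $\|P(y)-x\|^2\le8\|r\|^2+20\lambda G_t(x)$.*

**Lemma 3 (Acceleration).** *For $t>0$,*
$$K=J-\tfrac12J',\qquad\mathcal A=2K-\tfrac12K'+\mathbb E\operatorname{tr}B_t^3.$$

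### B.1 Uniform grids

**Assumption 1 (Lipschitz score).** For some $L\ge1$, the score $s_t$ is $L$-Lipschitz on $\mathbb R^d$ for every $t\ge0$.

**Theorem 2.** *Suppose that Assumption 1 holds, $h_k=h\le1/(8L+4)$ and $T\ge1/4$. Both exact variants satisfy*
$$\mathrm{KL}(p_0\|q_T)\lesssim(d+M_2)e^{-2T}+h^2(dL^2+M_2+dT).$$

*Proof.* By (6), $J$ is bounded by the nonincreasing function $\bar J(t)=d\min\{L,1/v_t\}$. We use the following consequence of Lemma 3.

**Lemma 4.** *Under Assumption 1, $\int_0^{T+1}\bar J\lesssim d(T+\ln L)$ and $\int_0^{T+1}\mathcal A\lesssim dL^2+M_2+dT$.*

Each time belongs to at most five intervals $I_k$. Therefore, under either (E) or (T),
$$\sum_{k=2}^N\frac{R_k}h\lesssim h^2\int_0^{T+1}(\bar J+\mathcal A)\lesssim h^2(dL^2+M_2+dT).\tag{10}$$
Now choose (E). We have $\kappa_t\le L$ and $\lambda L\le1/4$. Lemma 2(a) with $x=\Phi_k(y)$, and Lemma 1 with $u_*=0$, give $D_k\lesssim R_k$. The two middle terms of $\mathcal E$ are $O(h^2(dT+M_2))$. Proposition 1(b) completes the proof. ∎

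### B.2 Graded grids

**Assumption 2 (Typical curvature).** For parameters $\Lambda\ge1$ and $\beta\in(0,1)$, and every $t>0$,
$$\mathbb P\big(\kappa_t(X_t)>\Lambda/\omega(t)\big)\le\beta.$$

Every target satisfies this assumption for a suitable $\Lambda$. Analogous bounds for the Hessian appear in Chen et al. (2023) and Jiao et al. (2025). We need to control all displacements $w$, because $P_k$ is a global minimizer.

**Lemma 5.** *For an absolute constant $C$, Assumption 2 holds with:*

* *$\Lambda=C(d+\ln(1/\beta))$ for every target;*
* *$\Lambda=L$ under Assumption 1;*
* *$\Lambda=C\ln(en/\beta)$ for a mixture of $n$ Gaussians with common covariance $\alpha I$, $\alpha\ge0$;*
* *$\Lambda=1$ for a log-concave target.*

**Theorem 3.** *Let $0<\delta\le1/12$ and $0<\eta\le1/(12\Lambda)$. Suppose that Assumption 2 holds with $\beta=(\eta\delta/(d+M_2))^4$. Use the grid $t_1=\delta$, $t_{k+1}=t_k+\eta\,\omega(t_k)$, with $T=t_N\ge1/4$. Put*
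$$\ell=T+\ln(1/\delta),\qquad\mathcal B=(d+M_2)(e^{-2T}+\delta^3)+\eta^2(d\Lambda\ell+M_2).$$
*Then $N\lesssim\ell/\eta$, and both exact variants satisfy the following.*

*(a) $\mathrm{KL}\big(p_0*\mathcal N(0,b_1I)\,\|\,\widetilde q_T\big)\lesssim\mathcal B$, where $b_1=e^{2\delta}-1+\sigma_1^2\le6\delta$.*

*(b) If $s_0$ is $L_0$-Lipschitz, $L_0\ge1$ and $\delta\le1/(8L_0+4)$, then $\mathrm{KL}(p_0\|q_T)\lesssim\mathcal B+\delta^2dL_0^2$.*

*Proof.* The grid grows geometrically until time one and linearly afterwards, which gives the bound on $N$. Choose (E). The counterpart of Lemma 4 is the following.

**Lemma 6.** *If Assumption 2 holds with $\beta\le d^{-4}$, then $\int_\delta^{T+1}\omega^2\mathcal A\lesssim d\Lambda\ell$.*

The steps $h_2,h_3,\dots$ are nondecreasing, so $I_k\subset[t_{k-1},t_{k+2}]$, where the grid is continued past $T$. Also $h_k\le\eta\,\omega(t)$ on $I_k$. With (6), this gives
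$$\sum_{k=2}^N\frac{R_k}{h_k}\lesssim\eta^2dT+\eta^2\int_\delta^{T+1}\omega^2\mathcal A\lesssim\eta^2d\Lambda\ell.\tag{11}$$

Fix $k\ge2$ and put $t=t_{k-1}$. Then $\lambda_k\le\omega(t)/(4\Lambda)\le v_t$. Choose a Borel set $\Omega\supset\{\kappa_t>\Lambda/\omega(t)\}$ with $p_t(\Omega)=\beta$. The point $x=\Phi_k(y)$ has law $p_t$. Apply Lemma 2(a) when $x\notin\Omega$ and Lemma 2(b) when $x\in\Omega$. With Lemma 1, we obtain
$$D_k\lesssim R_k+h_k\,\mathbb E[G_t1_\Omega].$$

The density $p_t1_\Omega/\beta$ has second moment at most $(d+M_2)/\beta$. Gaussians maximize entropy for a given second moment, so
$$\begin{aligned}\mathbb E[G_t1_\Omega]&=\beta\Big[\mathrm{Ent}(p_t1_\Omega/\beta)+\ln\frac1\beta-\frac d2\ln(2\pi v_t)\Big]\\&\le\beta\Big[\frac d2\ln\frac{e(d+M_2)}{\beta dv_t}+\ln\frac1\beta\Big]\lesssim d\beta\ln\frac1\beta\lesssim d\eta^3.\end{aligned}$$
Here we used $(d+M_2)/v_t\le\beta^{-1/4}$ and $\beta^{3/4}\le\eta^3$.

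Since $h_k\le2h_{k-1}$ and $N\lesssim\ell/\eta$, it follows that $\sum_kD_k/h_{k-1}\lesssim\eta^2d\Lambda\ell$. The two middle terms of $\mathcal E$ are $O(\delta^3(d+M_2)+\eta^2(dT+M_2))$. Thus $\mathcal E\lesssim\mathcal B$, and Proposition 1 gives both claims. ∎

*Proof of Corollary 1.* Take $T\asymp\ln(2d/\varepsilon)$ with a large constant, and let $c>0$ be a small constant. For the uniform grid, apply Theorem 2 with $h=c\sqrt{\varepsilon/(d(L^2+T))}$, rounded down so that $T/h$ is an integer.

For the graded grid, the first row of the table lets us assume $\Lambda\le d+\ell_0$. Apply Theorem 3(b) with curvature parameter $\Lambda'=C'\Lambda$ and
$$\delta=\frac c{L_0}\sqrt{\frac\varepsilon d},\qquad\eta=\min\Big\{\frac1{12\Lambda'},\ c\sqrt{\frac{\varepsilon}{d\Lambda'\ell_0}}\Big\}.$$
Then $\ell\lesssim\ell_0$ and $\ln(1/\beta)\lesssim\ell_0+\ln C'$. For a large absolute constant $C'$, Lemma 5 therefore verifies Assumption 2 in every row. The error is at most $\varepsilon$. Since $\Lambda\lesssim d\ell_0$, we have $N\lesssim\ell_0/\eta\lesssim\ell_0^{3/2}\sqrt{d\Lambda/\varepsilon}$. ∎

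The same choice of $\eta$ in Theorem 3(a), with $\ell_0=\ln(2d/(\delta\varepsilon))$ and any $\delta\le c(\varepsilon/d)^{1/3}$, gives $\widetilde O(d/\sqrt\varepsilon)$ steps for the smoothed version of any target with $M_2\lesssim d$.

### B.3 Learned maps

**Theorem 4.** *Suppose that Assumption 1 holds, $h_k=h\le1/(8L+4)$ and $T\ge1/4$. For any $\zeta>0$ and any measurable maps $g_2,\dots,g_N$, both variants satisfy*
$$\mathrm{TV}(p_0,\widetilde q_T)^2\lesssim(d+M_2)e^{-2T}+h^2\big(dL^2(T+\ln L)+M_2\big)+e^{2/\zeta^2}(1+d\zeta^2)\sum_{k=2}^N\mathcal X_k.$$

*Proof.* Choose (T). We need two more lemmas.

**Lemma 7 (Proximal matching).** *For $k\ge2$, the loss (2) has a minimizer $g_k^*$ that satisfies (3), and*
$$\epsilon_k^2:=\mathbb E_{\nu_k}\min\{\|g_k-g_k^*\|^2/\lambda,\,1\}\le2e^{2/\zeta^2}(4+d\zeta^2)\,\mathcal X_k.$$

**Lemma 8.** *Under Assumption 1, $\mathrm{TV}(p_0,p_0*\mathcal N(0,bI))\le bL\sqrt d$.*

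We first compare $g_k^*$ with $\Phi_k$. Use Lemma 1 with $u_*=\theta\lambda/2$. Write $x=\Phi_k(y)$ and $s=\nabla\ln\rho_{t_{k-1},u_*}$, which is $L$-Lipschitz by (8). By (3),
$$g_k^*(y)-x=r+\lambda\big[s\big(\theta y+(1-\theta)g_k^*(y)\big)-s(x_{u_*})\big].$$
The two arguments of $s$ are at distance at most $\|g_k^*(y)-x\|+\int\|\dot x_u\|\,du$. As $\lambda L\le1/4$, we can absorb the first of these terms and obtain
$$\mathbb E_{\nu_k}\|g_k^*-\Phi_k\|^2\lesssim R_k+h^3L^2\int_{I_k}J.\tag{12}$$

Let $\bar g_k$ equal $g_k$ where $\|g_k-g_k^*\|^2\le\lambda$, and $g_k^*$ elsewhere. Let $\bar{\mathsf Q}$ be the path law of (1) with these maps, and put $\epsilon^2=\sum_{k\ge2}\epsilon_k^2$. By Lemma 7 we may assume $\epsilon\le1$, since otherwise the claim is trivial.

We have $\mathbb E_{\nu_k}\|\bar g_k-g_k^*\|^2\le\lambda\epsilon_k^2$. Proposition 1(a), (10), (12) and Lemma 4 then give
$$\mathrm{KL}(\mathsf R\|\bar{\mathsf Q})\lesssim(d+M_2)e^{-2T}+h^2\big(dL^2(T+\ln L)+M_2\big)+\epsilon^2.$$

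Let $F$ be the set of paths along which $\bar g_k(y_k)=g_k(y_k)$ for all $k\ge2$. The densities of $\mathsf Q$ and $\bar{\mathsf Q}$ agree on $F$, and $\mathsf R(F^c)\le\epsilon^2$ by a union bound. Hence
$$\mathrm{TV}(\nu_1,\widetilde q_T)\le\int(d\mathsf R-d\mathsf Q)_+\le\epsilon^2+\mathrm{TV}(\mathsf R,\bar{\mathsf Q}).$$
Pinsker's inequality and Lemma 8, applied with $b=b_1\lesssim h$, finish the proof. ∎

### B.4 Lower bounds

**Theorem 5.** *Both exact variants satisfy the following.*

*(a) If $p_0=\mathcal N(0,I)$, then $\mathrm{KL}(p_0\|q_T)\gtrsim d/N^2$ on every grid with $T\ge1/4$ on which the algorithm is defined.*

*(b) There is an absolute constant $c_0>0$ with the following property. Let $L\ge1$, $M\ge d$, $h_k=h\le1/(8L+4)$ and $e^{-T}\le c_0h$. Then some Gaussian target satisfying Assumption 1 and $M_2\le M$ has $\mathrm{KL}(p_0\|q_T)\gtrsim h^2(dL^2+M)$.*

*Proof.* Suppose that $p_{t_k}=\mathcal N(e^{-t_k}\mu,\alpha_kI)$, and abbreviate $\alpha=\alpha_{k-1}$. Then $P_k(y)=(\alpha y+\lambda_ke^{-t_{k-1}}\mu)/(\alpha+\lambda_k)$. Thus $\widehat X_k$ is Gaussian with covariance $\alpha_k(1-\psi_k)I$, where
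$$\psi_{k-1}=\pi_k\psi_k+f_k,\qquad\pi_k=\frac{a_k^2\alpha\alpha_k}{(\alpha+\lambda_k)^2},\qquad f_k=1-\frac{\alpha(a_k^2\alpha_k+\sigma_k^2)}{(\alpha+\lambda_k)^2}.$$
Put $m_k=\mathbb E\widehat X_k-e^{-t_k}\mu$. When $\psi_0\ge0$, the formula for the divergence between Gaussians gives
$$\mathrm{KL}(p_0\|q_T)\ge\frac d4\psi_0^2+\frac{\|m_0\|^2}{2\alpha_0}.\tag{13}$$

(a) Here $\alpha_k=1$ and $\psi_N=0$. With $h=h_k$, the pair $(\pi_k,f_k)$ equals $(1,h^2)/(1+h)^2$ for the backward variant and $((1+h)^2,3h^2)/(1+2h)^2$ for the hybrid variant. In both cases $e^{-2h}\le\pi_k\le1$ and $f_k\ge\frac3{16}(1-e^{-h})^2$. By Cauchy–Schwarz,
$$\psi_0\ge\frac3{16}\sum_{k=1}^N(e^{-t_{k-1}}-e^{-t_k})^2\ge\frac{3(1-e^{-T})^2}{16N}.$$
Now apply (13).

(b) First take $p_0=\mathcal N(0,I/L)$. Then $1/L\le\alpha\le\alpha_k\le1$ and $\alpha\le1/L+2t_{k-1}$.

For the backward variant, $\alpha_k\le\alpha+2h(1-\alpha)$ gives
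$$f_k\ge\frac{h^2(2-\alpha)^2}{(\alpha+h(2-\alpha))^2}.$$
For the hybrid variant, $(1+h)^2\alpha_k\le\alpha+e^{2h}-1\le\alpha+2h+3h^2$ gives
$$f_k\ge\frac{h^2(4-3\alpha)}{(\alpha+2h)^2}.$$
In both cases $f_k\ge h^2/(\alpha+2h)^2$. Also $e^{-6hL}\le\pi_k\le1-f_k\le1$ and $\psi_N\ge-2e^{-2T}$.

At least $1/(hL)$ indices have $t_{k-1}<1/L$. For each of them, $\alpha+2h\le4/L$ and $\prod_{j<k}\pi_j\ge e^{-6}$. Hence, for small $c_0$,
$$\psi_0\ge e^{-6}hL/16-2e^{-2T}\gtrsim hL,$$
and (13) gives $\mathrm{KL}(p_0\|q_T)\gtrsim h^2dL^2$.

Next take $p_0=\mathcal N(\mu,I)$ with $\|\mu\|^2=M-d$. The variances are those of part (a). The means satisfy $m_N=-e^{-T}\mu$ and
$$m_{k-1}=\sqrt{\pi_k}\,m_k+\frac{a-e^h}{1+\lambda}\,e^{-t_k}\mu.$$
For both variants $|a-e^h|\ge h^2/2$, and the forcing terms all point in the same direction. Thus
$$\|m_0\|\ge\Big(\frac{h^2}4\sum_{k=1}^Ne^{-2kh}-e^{-T}\Big)\|\mu\|\gtrsim h\|\mu\|,$$
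which gives $\mathrm{KL}(p_0\|q_T)\gtrsim h^2(M-d)$. One of the two targets proves the claim. ∎

### B.5 Proof of Proposition 1

**Part (a).** The law $\nu_N$ is the mixture over $X_0$ of $\mathcal N(e^{-t_{N-1}}X_0,(v_{t_{N-1}}+b_N)I)$, while $Y_N\sim\mathcal N(0,(a_N^2+\sigma_N^2)I)$. By (4) and $t_{N-1}\ge1/6$, the ratio $\varrho$ of these two variances satisfies $\varrho\ge1/6$ and $|\varrho-1|\lesssim e^{-2T}+h_N$. Convexity of KL bounds the initial divergence by
$$\tfrac12e^{-2t_{N-1}}M_2+\tfrac d2(\varrho-1-\ln\varrho)\lesssim(d+M_2)e^{-2T}+dh_N^2.$$

The two transitions from index $k$ to $k-1$ are Gaussians with the same covariance. Their expected divergence is
$$\frac{\mathbb E_{\nu_k}\|a_{k-1}g_k-e^{h_{k-1}}\Phi_k\|^2}{2\sigma_{k-1}^2}\lesssim\frac{D_k}{h_{k-1}}+h_{k-1}^3(d+e^{-2t_{k-1}}M_2).\tag{14}$$
Here we used (4) and $\mathbb E_{\nu_k}\|\Phi_k\|^2\le d+e^{-2t_{k-1}}M_2$, which holds because $u_k^-\le0$. The chain rule for KL proves (a).

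**Part (b).** Drop the index $1$ from $h,a,\sigma,\lambda$, and put $v=e^{2h}-1$. The map $S(x)=x-\lambda s_0(x)$ is a bi-Lipschitz bijection with inverse $P_1$. The Hessian $B_0$ exists almost everywhere. Since $s_0$ has linear growth, $J_0:=J(0)$ and $\mathrm{Ent}(p_0)$ are finite. Integration by parts gives $J_0=-\mathbb E\operatorname{tr}B_0\le dL_0$.

We change the last transition of the reference chain. The variable $W=e^h\Phi_2(\bar Y_2)$ has the law of $X_0+\sqrt vZ$. Given the chain up to $\bar Y_2$, draw $X$ from the conditional law of $X_0$ given $X_0+\sqrt vZ=W$, and let the last state be $S(X)$. Applying $P_1$ to this state returns $X\sim p_0$.

Put $U=a\,g_2(\bar Y_2)$. By the chain rule and data processing, it remains to bound the expected divergence of the last transition,
$$\Gamma=-\mathrm{Ent}(S(X)\mid W)+\frac d2\ln(2\pi\sigma^2)+\frac{\mathbb E\|S(X)-U\|^2}{2\sigma^2}.$$

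De Bruijn's identity states that the derivative of $\mathrm{Ent}(X+\sqrt vZ)$ in $v$ is half the Fisher information of $X+\sqrt vZ$. Convolution does not increase Fisher information (Stam, 1959). Hence $\mathrm{Ent}(W)-\mathrm{Ent}(X)\le vJ_0/2$. Changing variables, and using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$\begin{aligned}\mathrm{Ent}(S(X)\mid W)&=\mathrm{Ent}(X)-\mathrm{Ent}(W)+\tfrac d2\ln(2\pi ev)+\mathbb E\ln\det(I-\lambda B_0)\\&\ge\tfrac d2\ln(2\pi ev)+(\lambda-\tfrac v2)J_0-\lambda^2dL_0^2.\end{aligned}$$

The noise $W-X$ is independent of $X$, so $\mathbb E\|S(X)-W\|^2=vd+\lambda^2J_0$. The posterior score $s_0(X)-(X-W)/v$ has conditional mean zero, so
$$\mathbb E[S(X)-W\mid\bar Y_2]=(v-\lambda)\,\mathbb E[s_0(X)\mid W].$$
Expanding the square and applying Young's inequality to the cross term gives
$$\mathbb E\|S(X)-U\|^2\le vd+\big(\lambda^2+(v-\lambda)^2\big)J_0+2\,\mathbb E\|W-U\|^2.$$

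Combining these bounds,
$$\Gamma\le\frac d2\Big(\frac v{\sigma^2}-1-\ln\frac v{\sigma^2}\Big)+\Big(\frac v2-\lambda+\frac{\lambda^2+(v-\lambda)^2}{2\sigma^2}\Big)J_0+\lambda^2dL_0^2+\frac{\mathbb E\|W-U\|^2}{\sigma^2}.$$
Each of $v,\lambda,\sigma^2$ equals $2h+O(h^2)$. The first term is therefore $O(dh^2)$, and the coefficient of $J_0$ is $h-2h+h+O(h^2)=O(h^2)$. The last term is twice the left side of (14) for $k=2$. Hence $\Gamma\lesssim h^2dL_0^2+\mathcal E$. ∎

## C Proofs of auxiliary lemmata

In this appendix, $s$, $B$ and $A$ without a subscript denote the score, the Hessian and the field $\Delta s+Bs$ of $\rho_{t,u}$.

Let $\mathcal L=\Delta+s\cdot\nabla$, acting entrywise. Under $\rho_{t,u}$ we have $\mathbb E[f\,\mathcal Lg]=-\mathbb E\langle\nabla f,\nabla g\rangle$. Let $\mathrm D=\partial_u-s\cdot\nabla$ be the derivative along the flow, so that $\frac d{du}\mathbb Ef=\mathbb E\,\mathrm Df$. Differentiating $\partial_u\ln\rho_{t,u}=\operatorname{tr}B+\|s\|^2$ in space yields
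$$\mathrm Ds=\mathcal Ls=A,\qquad\mathrm DB=\mathcal LB+2B^2,\qquad\nabla A=\mathcal LB+B^2.\tag{15}$$

### C.1 Proof of Lemma 1: the residual

Since $\dot x_u=-s(x_u)$,
$$r=\int_{u_k^-}^{u_k^+}(\dot x_u-\dot x_{u_*})\,du+(u_k^+-u_k^--\lambda_k)\,\dot x_{u_*}.$$
By (9) and Cauchy–Schwarz,
$$\|r\|^2\lesssim h_k^3\int_{u_k^-}^{u_k^+}\|\ddot x_u\|^2\,du+h_k^4\|\dot x_{u_*}\|^2.$$
By (15), $\ddot x_u=-A(x_u)$. As $x_u\sim\rho_{t_{k-1},u}$, the scaling (8) gives
$$\mathbb E\|\dot x_u\|^2=(1+2u)^{-1}J(t'),\qquad\mathbb E\|\ddot x_u\|^2=(1+2u)^{-3}\mathcal A(t').$$
Here $du=(1+2u)\,dt'$ and $1+2u\in[\frac12,2]$. Also $\mathbb E\|\dot x_{u_*}\|^2\le J(t_{k-1})$, because $u_*\ge0$ and convolution does not increase Fisher information. This proves the first bound. The second follows from Cauchy–Schwarz and the same change of variables. ∎

### C.2 Proof of Lemma 2: stability of the proximal map

Put $w=P(y)-x$. Comparing the objective at $P(y)$ and at $x$ gives
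$$\tfrac12\|w\|^2+\langle w,x-y\rangle\le\lambda[\ln p_t(x+w)-\ln p_t(x)]\le\lambda\langle s_t(x),w\rangle+\tfrac12\lambda\kappa_t(x)\|w\|^2.$$
In case (a), this implies $\frac14\|w\|^2\le\langle r,w\rangle$, so $\|w\|\le4\|r\|$.

For (b), the same comparison and $G_t\ge0$ give $\|P(y)-y\|^2\le\|x-y\|^2+2\lambda G_t(x)$. Hence
$$\|w\|^2\le4\|x-y\|^2+4\lambda G_t(x)\le8\|r\|^2+8\lambda^2\|s_t(x)\|^2+4\lambda G_t(x).$$
By (7) and $\lambda\le v_t$, the middle term is at most $16\lambda G_t(x)$. ∎

### C.3 Proof of Lemma 3: the acceleration identity

By (15) and integration by parts,
$$\begin{aligned}\tfrac d{du}\mathbb E\|s\|^2&=2\,\mathbb E\langle s,\mathcal Ls\rangle=-2\,\mathbb E\|B\|^2,\\\tfrac d{du}\mathbb E\|B\|^2&=2\,\mathbb E\langle B,\mathcal LB\rangle+4\,\mathbb E\operatorname{tr}B^3,\\\mathbb E\|A\|^2&=-\mathbb E\langle B,\nabla A\rangle=-\mathbb E\langle B,\mathcal LB\rangle-\mathbb E\operatorname{tr}B^3.\end{aligned}$$
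The last two lines give $\mathbb E\|A\|^2=-\frac12\frac d{du}\mathbb E\|B\|^2+\mathbb E\operatorname{tr}B^3$.

By (8), $\mathbb E\|s\|^2=(1+2u)^{-1}J(t')$ and $\mathbb E\|B\|^2=(1+2u)^{-2}K(t')$. Their derivatives at $u=0$ are $J'-2J$ and $K'-4K$. Substituting proves both identities. ∎

### C.4 Proof of Lemma 4: acceleration under Lipschitz scores

For the first bound, use $\bar J\le dL$ on $[0,1/L]$ and $\bar J\le d(1+\frac1{2t})$ afterwards.

For the second, integrate over $[t_*,T+1]$ for some $t_*>0$. By Lemma 3,
$$\int K\le\tfrac12dL+\int\bar J,\qquad-\int K'\le K(t_*)\le dL^2.$$
Every eigenvalue $b\le L$ of $B_t$ satisfies $b^3\le L(b+1)^2$. By (6) and Lemma 3,
$$\mathbb E\operatorname{tr}B_t^3\le L(K-2J+d)=L\big(d-J-\tfrac12J'\big).$$
The lower bound in (6) gives
$$\int(d-J)\le\int_0^\infty\frac{de^{-2t}M_2}{d+e^{-2t}M_2}\,dt=\frac d2\ln\Big(1+\frac{M_2}d\Big)\le\frac12\sqrt{dM_2}.$$
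Thus $\int\mathbb E\operatorname{tr}B_t^3\le\frac12(L\sqrt{dM_2}+dL^2)\le dL^2+M_2$. Insert these bounds into the formula for $\mathcal A$ and let $t_*\downarrow0$. ∎

### C.5 Proof of Lemma 5: typical curvature

Assumption 1 gives $\kappa_t\le L$. Log-concavity is preserved by scaling and convolution, and it gives $\kappa_t\le0$.

For the other cases, write $p_t$ as the law of $V+\sqrt vZ$, with $V$ independent of $Z$ and $v\ge v_t$. Let $\mathbb E_x$ denote expectation given $V+\sqrt vZ=x$. Let $(V',Z')$ be a conditionally independent copy, and put
$$\xi=Z-Z',\qquad Q(x)=\mathbb E_xe^{\|\xi\|^2/16},\qquad\chi=\max\{1,\ln Q(x)\}.$$
Jensen's inequality gives $\mathbb E_xe^{\|\xi\|^2/(16\chi)}\le e$, so $\mathbb E_x\|\xi\|^{2j}\le e\,j!\,(16\chi)^j$. Using Jensen's inequality again, the symmetry of $\xi$, and $(2j)!\ge2^j(j!)^2$,
$$\begin{aligned}\ln p_t(x+w)-\ln p_t(x)-\langle s_t(x),w\rangle&=\ln\mathbb E_xe^{-\langle w,Z-\mathbb E_xZ\rangle/\sqrt v}-\frac{\|w\|^2}{2v}\\&\le\ln\mathbb E_x\cosh\frac{\langle w,\xi\rangle}{\sqrt v}\le\frac{8e\chi\|w\|^2}v.\end{aligned}$$
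Thus $\kappa_t(x)\le32e\chi/\omega(t)$. By Markov's inequality, $\ln Q\le\ln(\mathbb EQ/\beta)$ with probability at least $1-\beta$. It remains to bound $\mathbb EQ$.

For every target, $\|\xi\|^2\le2\|Z\|^2+2\|Z'\|^2$ gives $\mathbb EQ\le\mathbb Ee^{\|Z\|^2/4}=2^{d/2}$.

For a mixture, take $v=v_t+\alpha e^{-2t}$, so that $V$ takes values $\mu_1,\dots,\mu_n$ with probabilities $\gamma_1,\dots,\gamma_n$. Let $\phi_i$ be the density of $\mathcal N(\mu_i,vI)$. We have $p_t\ge\sqrt{\gamma_i\gamma_j\phi_i\phi_j}$ and $\int\sqrt{\phi_i\phi_j}=e^{-\|\mu_i-\mu_j\|^2/(8v)}$. Therefore
$$\mathbb EQ=\sum_{i,j}e^{\|\mu_i-\mu_j\|^2/(16v)}\int\frac{\gamma_i\gamma_j\phi_i\phi_j}{p_t}\le\sum_{i,j}\sqrt{\gamma_i\gamma_j}\le n.\qquad∎$$

### C.6 Proof of Lemma 6: acceleration under typical curvature

Let $\Omega=\{\kappa_t>\Lambda/\omega(t)\}$. We have $\operatorname{tr}\Sigma_t\le\mathbb E[\|Z\|^2\mid X_t]$. Hence $\mathbb E\operatorname{tr}\Sigma_t\le d$, and Cauchy–Schwarz gives
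$$\mathbb E[(\operatorname{tr}\Sigma_t)^j1_\Omega]\lesssim d^j\sqrt\beta\le d\qquad(j=2,3).$$
By (5), $v_t^2\|B_t\|^2\le d+\operatorname{tr}\Sigma_t^2$ and $v_t^3\operatorname{tr}B_t^3\le(\operatorname{tr}\Sigma_t)^3$ everywhere. Outside $\Omega$, we also have $\Sigma_t\preceq3\Lambda I$ and $\operatorname{tr}B_t^3\le(\Lambda/\omega)\|B_t\|^2$. Splitting the expectations over $\Omega$ and its complement yields
$$\omega^2K\lesssim d\Lambda,\qquad\omega^2\,\mathbb E\operatorname{tr}B_t^3\le\Lambda\omega K+O(d/\omega).$$

Now integrate the identities of Lemma 3 by parts on $[\delta,T+1]$, using $0\le\omega,\omega'\le1$ and $J\le2d/\omega$. The first gives
$$\int\omega K\le\tfrac12\delta J(\delta)+\tfrac32\int J\lesssim d\ell.$$
The second gives
$$\int\omega^2\mathcal A\le\tfrac12\delta^2K(\delta)+(3+\Lambda)\int\omega K+O(d\ell)\lesssim d\Lambda\ell.\qquad∎$$

### C.7 Proof of Lemma 7: the proximal matching minimizer

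Put $\tau=\lambda d\zeta^2/2$, so that $\theta=\tau/(\tau+\lambda)$. Let
$$F_y(x)=\mathbb E\big[e^{-\|x-X\|^2/(2\tau)}\mid Y=y\big].$$
Then $\mathrm{PM}_k(g)=1-\mathbb EF_Y(g(Y))$.

We use the inequality of Brascamp and Lieb (1976) in the following form: a density $e^{-f}$ with $\nabla^2f\succeq I/c$ has covariance at most $cI$. Since $\lambda L\le1/4$, the law of $X$ given $Y=y$ satisfies this condition with $c=2\lambda$.

Let $\pi$ be this conditional law reweighted by $e^{-\|x-X\|^2/(2\tau)}$. Its covariance is at most $\frac{2\lambda\tau}{2\lambda+\tau}I$. Therefore
$$\nabla\ln F_y(x)=\frac{\mathbb E_\pi X-x}\tau,\qquad\nabla^2\ln F_y(x)=\frac{\mathrm{Cov}_\pi X}{\tau^2}-\frac I\tau\preceq-\frac I{2\lambda+\tau}.$$
So $F_y$ has a unique maximizer $g_k^*(y)$, characterized by $x=\mathbb E_\pi X$.

Completing the square shows that $\pi$ has density proportional to $p_{t_{k-1}}(\cdot)\,e^{-\|\cdot-z\|^2/(2\theta\lambda)}$, where $z=\theta y+(1-\theta)x$. Tweedie's formula gives
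$$\mathbb E_\pi X=z+\theta\lambda\nabla\ln\rho_{t_{k-1},\theta\lambda/2}(z).$$
Since $x-z=\theta(x-y)$, the condition $x=\mathbb E_\pi X$ is exactly (3).

Evaluating $F_y$ at $\mathbb E[X\mid Y=y]$ and applying Jensen's inequality gives $\max F_y\ge e^{-\lambda d/\tau}=e^{-2/\zeta^2}$. The strong concavity of $\ln F_y$ then yields
$$\max F_y-F_y(x)\ge e^{-2/\zeta^2}\Big[1-\exp\Big(-\frac{\|x-g_k^*(y)\|^2}{\lambda(4+d\zeta^2)}\Big)\Big]\ge\frac{\min\{\|x-g_k^*(y)\|^2/\lambda,\,1\}}{2e^{2/\zeta^2}(4+d\zeta^2)}.$$
Set $x=g_k(y)$ and integrate against $\nu_k$. ∎

### C.8 Proof of Lemma 8: the effect of a small convolution

For $u>0$, the score of $\rho_{0,u}=p_0*\mathcal N(0,2uI)$ is $L$-Lipschitz by (8). The function $\varphi=\partial_u\ln\rho_{0,u}$ equals $\mathcal L\ln\rho_{0,u}$ and has gradient $\mathcal Ls+Bs$. Two integrations by parts give
$$\mathbb E\varphi^2=-\mathbb E\langle s,\mathcal Ls+Bs\rangle=\mathbb E\|B\|^2-\mathbb E\langle s,Bs\rangle\le2dL^2.$$
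Hence $\|\partial_u\rho_{0,u}\|_{L^1}\le L\sqrt{2d}$. Integrate over $u\in(0,b/2]$, and use that $\rho_{0,u}\to p_0$ in $L^1$ as $u\downarrow0$. ∎
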